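# Nesterov's Method Accelerates Deep Linear Network Training in the Feature-Learning Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum is known to accelerate the training of wide deep networks. The existing proofs, however, apply in the lazy regime, where the tangent kernel barely moves and the loss behaves like a convex quadratic. We prove that acceleration persists in the feature-learning regime. Consider a linear network of any fixed depth with independent Gaussian weights, in the maximal update parameterization or at any fixed smaller initialization scale. On data of dimension $d$ and condition number $\kappa$, Nesterov's accelerated gradient method (NAG) with an increasing momentum schedule reaches relative error $\varepsilon$ in $O(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations, whereas gradient descent can need $\Omega(\kappa)$. The hidden constant is independent of the width, the input dimension and the sample size, and is polynomial in the inverse initialization scale. Width $\tilde O(d\kappa)$ suffices, although every layer and the kernel may grow by an arbitrarily large factor. The main new tool is a volume argument showing that the kernel cannot degenerate. The same rate holds at width $d$ for deep linear ResNets with a zero-initialized output layer.

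**Keywords:** Deep linear neural network, Feature learning, Nesterov's accelerated gradient method

## 1. Introduction

Deep networks are usually trained with momentum, in the form of the heavy-ball method (HB) [1] or NAG [2, 3]. On a convex quadratic with condition number $\kappa$, these methods replace the factor $\kappa$ in the iteration count of gradient descent (GD) by $\sqrt\kappa$. A basic question is whether this gain survives the non-convexity caused by depth.

For deep linear networks, Wang, Lin and Abernethy [4] proved the $\sqrt\kappa$ rate for HB, and Liu, Tao and Pan [5] proved it for NAG. These results and their successors [6, 7] choose the width or the initial scale so large that the relevant Gram matrix stays close to its initial value. In this *lazy* regime [8], the non-convexity is a small perturbation. In the *feature-learning* regime, which includes the maximal update parameterization ($\mu$P) [9] and small initialization, the dynamics remain nonlinear at every width.

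Three obstacles appear there. The tangent kernel might degenerate, since it is no longer close to its initial value. The weights might grow with $\kappa$, since a bounded loss only bounds the end-to-end matrix by $O(\sqrt\kappa)$. Finally, the usual use of a kernel bound is to derive a Polyak–Łojasiewicz inequality, and that inequality alone does not permit acceleration [10].

This paper overcomes the three obstacles. Its contributions are as follows.

1. For Gaussian fully-connected linear networks of any fixed depth and initialization scale, NAG converges globally in $O(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations (Theorem 1). One event of probability $1-e^{-\Omega(m)}$, where $m$ is the width, serves all admissible data sets at once. GD can need $\Omega(\kappa)$ iterations in the same setting (Proposition 1).
2. The smallest eigenvalue of the tangent kernel stays bounded below, uniformly in the width and in $\kappa$, even when the kernel changes by a large factor (Lemma 5).
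3. The accelerated rate also holds deterministically for deep linear ResNets, at width equal to the input dimension (Theorem 2).

We know of no earlier proof of global acceleration for a deep network from random initialization outside the lazy regime.

## 2. Related works

### 2.1 Momentum methods

The closest work is [5], which treats constant momentum in the lazy regime at width of order $\kappa^5$. Liao and Kyrillidis [6] prove acceleration for deep ReLU networks that stay near a suitably scaled initialization. Xu et al. [7] remove $\kappa$ from the width of two-layer linear networks by making one layer very large initially. Zhang and Peyré [11] study two linear layers in the feature-learning scaling. Their result on continuous-time HB needs a condition on energy and damping, which they verify for large initial scales.

We use the momentum schedule of Su, Boyd and Candès [12], capped as in [3]. Our energy inequality is a variant of that of Jin, Netrapalli and Jordan [13]. Convexity of the loss in the end-to-end matrix is a form of hidden convexity [14].

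### 2.2 Deep linear networks

Du and Hu [15] analyze GD in the lazy regime. In $\mu$P, Chizat et al. [16] prove exponential convergence of the infinite-width gradient flow with one output and three layers, and outline an extension to more layers. Luo et al. [17] treat GD for regularized four-layer matrix factorization.

Gradient flow conserves the imbalance between adjacent layers [18]. This bounds the layers in terms of their product [19], and it bounds the kernel from below for special initializations [20, 21]. Our ResNet initialization and the idea of Lemma 6 come from [20]. Momentum breaks these conservation laws [22]. Papazov, Pesme and Flammarion [23] control the drift by squared velocities for diagonal networks, and Lemma 1 is a matrix analogue.

Our volume argument borrows the idea of combining Liouville's theorem with a Gibbs initial law, as in Jarzynski's identity [24]. Thermodynamic reasoning has also been applied to the convergence of deep networks in [25].

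## 3. Preliminaries

### 3.1 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. A parameter is a tuple $w=(W^1,\dots,W^L)$ with $L\ge2$, where $W^1\in\mathbb R^{m\times d}$, $W^L\in\mathbb R^{k\times m}$, and the other layers are $m\times m$. Put $W^{j:i}=W^j\cdots W^i$, with empty products equal to $I$, and
$$P(w)=W^{L:1},\qquad \|w\|_{\rm op}=\max_l\|W^l\|,\qquad Q^l(w)=(W^{l+1})^\top W^{l+1}-W^l(W^l)^\top .$$
Let $J(w)=\partial P(w)$ be the differential of $P$. For $\Gamma\in\mathbb R^{k\times d}$, the $l$-th layer of $J(w)^*\Gamma$ is $(W^{L:l+1})^\top\Gamma(W^{l-1:1})^\top$. The tangent kernel is $JJ^*$, and its smallest eigenvalue is the square of
$$\sigma(w)=\min_{|\Gamma|=1}|J(w)^*\Gamma| .$$

### 3.2 Problem setup

Let $X\in\mathbb R^{d\times n}$ and $Y\in\mathbb R^{k\times n}$ be the inputs and labels. After restricting to the span of the inputs, $\Sigma=XX^\top$ is invertible. Let $W^*=YX^\top\Sigma^{-1}$. The square loss minus its least-squares minimum is
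$$\ell(w)=\tfrac12|(P(w)-W^*)X|^2 .$$
Its gradient is $J(w)^*G(w)$, where $G(w)=(P(w)-W^*)\Sigma$. Given $\kappa,R\ge1$, we call the data *admissible* if
$$\kappa^{-1}I\preceq\Sigma\preceq I,\qquad |W^*|\le R .$$

NAG starts from $v_0=w_0$ and $u_0=0$, and iterates
$$w_t=v_t+\beta_tu_t,\qquad v_{t+1}=w_t-\eta\nabla\ell(w_t),\qquad u_{t+1}=v_{t+1}-v_t. \tag{1}$$
The momentum increases during a warm-up of $N$ steps and then stays constant:
$$\beta_t=\frac{\min(t,N)}{\min(t,N)+r},\qquad r=\lceil C_1\log(2\kappa)\rceil,\qquad N=r\lceil\sqrt\kappa\,\rceil. \tag{2}$$
We write $\tau_t=(1-\beta_t)^{-1}=1+\min(t,N)/r$. We study two architectures, and all layers are trained in both.

- **Deep fully-connected linear neural network.** The entries of $w_0$ are independent $\mathcal N(0,1/m)$ variables. This is $\mu$P, written with one learning rate for all layers.
- **Deep linear ResNet.** The middle layers are $I$ plus a residual matrix initialized at zero. The output layer is initialized at zero, $m\ge d$, and the $d$ singular values of $W_0^1$ lie in $[1/2,2]$.

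Other scales are covered by changing $R$. After rescaling $\eta$, multiplying the output by $\alpha$, or each initial layer by $\alpha^{1/L}$, is equivalent to replacing $W^*$ by $W^*/\alpha$. The lazy scaling of [5, 15] is $\alpha=\sqrt{m/k}$, for which the effective target vanishes as $m$ grows. Here it may be arbitrarily large.

## 4. Theoretical results

The proof has three parts.

1. We show that, while the kernel is nondegenerate, the weights are bounded uniformly in $\kappa$ and the loss decays like $1/t^2$. For the decay we pair the update with the Gauss–Newton direction.
2. We show that the warm-up ends so close to a minimizer that constant momentum then converges at the accelerated rate.
3. We show that the kernel stays nondegenerate. If the back-propagated error signal is fixed in advance, training nearly preserves volume in weight space, and degenerate weights occupy too little volume to be reached. A union bound then covers all signals.

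A *signal* is a sequence $\Gamma_t\in\mathbb R^{k\times d}$ with $\Gamma_0=0$. The trajectory that it *drives* starts from $v_0=w_0$, $u_0=0$ and obeys
$$w_t=v_t+\beta_tu_t,\qquad u_{t+1}=\beta_tu_t+J(w_t)^*(\Gamma_{t+1}-\beta_t\Gamma_t),\qquad v_{t+1}=v_t+u_{t+1}. \tag{3}$$
NAG is driven by its own signal, $\Gamma_{t+1}=\beta_t\Gamma_t-\eta G(w_t)$. We define the energy of NAG, and a norm on sequences, by
$$\mathcal E_t=\ell(v_t)+\frac{|u_t|^2}{2\eta},\qquad [b]_T=\max\Big\{\max_{t\le T}\tau_t|b_t|,\ \Big(\sum_{t\le T}\tau_t|b_t|^2\Big)^{1/2}\Big\}.$$
Call $w$ *balanced* if $\|Q^l(w)\|\le10$ for all $l$. Call it *regular* if
$$\sigma(w)\ge\nu(\|w\|_{\rm op}),\qquad\text{where }\ \nu(x)=c_0(1+x)^{-4kL^2}.$$
The positive constants $c_0,A,M,\rho,\delta,\eta,K,C_1$ are fixed in Appendix A.1. They depend only on $L$, $k$ and $R$.

### 4.1 Deep fully-connected linear neural network

The first lemma says that slow trajectories nearly obey the conservation laws.

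**Lemma 1.** *Let $T\le N$. If a driven trajectory has $[u]_T\le\epsilon\le1/54$, then $\|Q^l(v_t)-Q^l(v_0)\|_*\le\epsilon$ for all $l$ and all $t\le T$.*

The next two lemmas are deterministic. They concern NAG on admissible data, started from any $w_0$ with $\|w_0\|_{\rm op}\le3$.

**Lemma 2.** *Let $T\le N$, and suppose that $v_t$ is regular for all $t<T$. Then $[u]_T\le\delta$, the signal of NAG has $[\Gamma]_T\le\rho/2$, and for all $t\le T$,*
$$\|v_t\|_{\rm op}\le M,\qquad \mathcal E_t\le\mathcal E_0,\qquad t^2\mathcal E_t\le 2Ar/\eta .$$

**Lemma 3.** *If $v_0,\dots,v_N$ are regular, then for all $t\ge N$,*
$$|v_t-v_N|\le\delta,\qquad \mathcal E_t\le4^{-\lfloor (t-N)/(K\tau_N)\rfloor}\mathcal E_N .$$

It remains to prove regularity. We begin with a version of Liouville's theorem for momentum started from rest.

**Lemma 4.** *Fix $T\le N$ and a signal with $[\Gamma]_T\le\rho$. Let $\mathcal S$ be the set of $w_0$ with $\|w_0\|_{\rm op}\le3$ whose driven trajectory has $[u]_T\le\rho$ and $\max_{t\le T}\|v_t\|_{\rm op}\le M+1$. Then $\Psi:w_0\mapsto v_T$ is injective on $\mathcal S$, and $|\det\partial\Psi|\ge e^{-m}$ there.*

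**Lemma 5.** *There is $C_2=C_2(L,k,R)$ with the following property. If $m\ge C_2d\kappa\log^2(2\kappa)$, then with probability at least $1-(L+1)e^{-m/2}$ over the Gaussian initialization, $\|w_0\|_{\rm op}\le3$ and the iterates $v_0,\dots,v_N$ are regular for every admissible data set.*

These lemmas give the main result.

**Theorem 1.** *Let $L\ge2$, $k\ge1$ and $R\ge1$. There are $\eta,C_1,C_2>0$, depending only on $L,k,R$, such that the following holds for all $d\ge1$, $\kappa\ge1$ and*
$$m\ge C_2\,d\,\kappa\log^2(2\kappa).$$
*With probability at least $1-(L+1)e^{-m/2}$ over the Gaussian initialization, for every admissible data set, NAG (1)–(2) satisfies*
$$\ell(w_t)\le\frac{C_2\log(2\kappa)}{t^2}\quad(1\le t\le N),\qquad \ell(w_t)\le8\exp\Big(-\frac{t-N}{C_2\sqrt\kappa}\Big)\ell(w_0)\quad(t\ge N). \tag{4}$$
*In particular, $\ell(w_t)\le\varepsilon\ell(w_0)$ after $O(\sqrt\kappa\log(2\kappa/\varepsilon))$ iterations, for every $\varepsilon\in(0,1)$. The iterates converge to a global minimizer whose layers satisfy*
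$$\Big|\,\|W_\infty^l\|^2-\|W^*\|^{2/L}\Big|\le20L\qquad(1\le l\le L). \tag{5}$$
*For fixed $L$ and $k$, the numbers $1/\eta$, $C_1$ and $C_2$ are at most polynomial in $R$.*

The gain over GD is real, as the following lower bound shows.

**Proposition 1.** *Let $d\ge2$, $X=\operatorname{diag}(1,\dots,1,\kappa^{-1/2})$ and $W^*=e_1e_d^\top$. Suppose that $\|w_0\|_{\rm op}\le3$ and $|P(w_0)|\le1/(4\sqrt\kappa)$. There is $K_0=K_0(L,k)$ such that GD with any step size at most $1/K_0$ has $\ell(w_t)\ge\ell(w_0)/8$ for all $t\le\kappa/(32K_0)$.*

Here $K_0$ bounds the smoothness of $\ell$ near $w_0$. Since $\mathbb E|P(w_0)|^2=dk/m$, the condition on $P(w_0)$ holds with probability at least $1-16dk\kappa/m$.

**Table 1.** Dependence on $\kappa$ for linear networks, up to logarithms.

| Method | Depth | Initialization | Width | Iterations |
|---|---|---|---|---|
| GD [15] | any | Gaussian, lazy | $\kappa^3$ | $\kappa$ |
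| HB [4] | any | orthogonal, lazy | $\kappa^5$ | $\sqrt\kappa$ |
| NAG [5] | any | Gaussian, lazy | $\kappa^5$ | $\sqrt\kappa$ |
| NAG [7] | 2 | one very large layer | $1$ | $\sqrt\kappa$ |
| NAG, Theorem 1 | any | Gaussian, any fixed scale | $\kappa$ | $\sqrt\kappa$ |
| NAG, Theorem 2 | any | ResNet, any fixed scale | $1$ | $\sqrt\kappa$ |

**Remarks.** By (5), every layer ends with norm about $\|W^*\|^{1/L}$ when the target is large, although it starts with norm at most $3$. Likewise $\|J(w_0)\|\le\sqrt L\,3^{L-1}$, whereas $\|J(w_\infty)\|\ge\|W^*\|/\|W^1_\infty\|$, which is about $\|W^*\|^{1-1/L}$. Thus the kernel can grow by an arbitrarily large factor, however wide the network is. Our constants grow rapidly with $L$ and $k$, so within the lazy regime [5] has the better dependence on these two parameters.

### 4.2 Deep linear ResNet

NAG commutes with translations of the parameters. We may therefore regard the ResNet as the model $P(w)$ started from $w_0=(W_0^1,I,\dots,I,0)$. Regularity now follows from Lemma 1.

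**Lemma 6.** *For the ResNet initialization, if $T\le N$ and $[u]_T\le\delta$, then $v_T$ is regular.*

**Theorem 2.** *With the constants of Theorem 1, for every $m\ge d$ and every admissible data set, NAG on the deep linear ResNet converges to a global minimizer and satisfies (4) and (5).*

**Remarks.** The width is independent of $\kappa$, $L$ and $R$. The ResNet of [5] differs from ours in having fixed random input and output layers. Proposition 1 applies here too, because $P(w_0)=0$.

## 5. Conclusion and future work

The acceleration of NAG on deep linear networks does not depend on lazy training. It holds at every fixed depth and initialization scale, with constants that are uniform in the width and the input dimension.

We have not determined whether the warm-up is necessary, or whether the Gaussian width can be made independent of $\kappa$. Nonlinear activations also remain open. Their Hessians have nonzero trace, so the volume argument would need a bound on the resulting contraction.

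## Appendix A. Deep fully-connected linear neural network

The proofs use Lemmas 7–10 of Appendix C.

### A.1 Constants and basic estimates

Take $c_0=c_0(L,k)$ from Lemma 9. Define
$$\psi(x)=(x^2-20L)_+^L-2\big(R+4\sqrt k\,x^{L-1}\big)^2,\qquad \psi_0=-\min_{x\ge0}\psi(x)>0 .$$
Since $\psi(x)\ge x^{2L}/2-4R^2-O_{L,k}(1)$, there is $M_0=O_{L,k}(R^{1/L})$ with $\psi\ge\psi_0$ on $[M_0,\infty)$. Set
$$D=\frac{2\big(\sqrt k(M_0+1)^L+R\big)}{\nu(M_0+2)},\qquad A=(36D)^2,\qquad M=M_0+2+8\sqrt A,$$
and let $\mathcal K$ be the convex set $\{\|w\|_{\rm op}\le M+3\}$.

Below, $C\ge1$ denotes a constant that may change between occurrences. It depends only on $L,k,R$, and is polynomial in $R$. It never depends on $\rho,\delta,\eta,K,r$ or on $d,m,\kappa$.

On $\mathcal K$ we have $|P|\le\sqrt k(M+3)^L$. By the product rule, the first three derivatives of $P$ have norm at most $C$ there. Hence $J$, $\sigma$, $Q^l$, $\sqrt\ell$ and $\nabla\ell$ are $C$-Lipschitz on $\mathcal K$. Admissibility also gives $|G|^2\le2\ell$ and $|P-W^*|^2\le2\kappa\ell$.

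We choose $\rho$ small, then $\delta$ small, then $\eta$ small, then the integer $K$ large, and finally $C_1$ large. Each requirement below is polynomial in the earlier constants and their reciprocals, which gives the last assertion of Theorem 1. In particular, we arrange that $r\ge4$ and
$$\theta:=8\eta\big(\sqrt k\,3^L+R\big)^2+\frac{8A(1+\log N)}r\le\frac{\delta^2}6,\qquad 12K\sqrt{A/r}\le\delta. \tag{6}$$
This is possible for all $\kappa$ at once, because $(1+\log N)/r\le2/\sqrt r+1/C_1$. Note that $8\eta\mathcal E_0\le\theta$ when $\|w_0\|_{\rm op}\le3$.

Where $\sigma>0$, define the Gauss–Newton field $Z=J^*(JJ^*)^{-1}(P-W^*)$. It satisfies
$$\langle\nabla\ell,Z\rangle=2\ell,\qquad |Z|\le|P-W^*|/\sigma. \tag{7}$$
Suppose that $v$ is regular and $\|v\|_{\rm op}\le M$. Since $\delta$ is small,
$$\sigma(w)\ge\tfrac12\nu(\|v\|_{\rm op})\ge\tfrac12\nu(M)\qquad\text{whenever }|w-v|\le3\delta. \tag{8}$$
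Thus $Z$ is bounded by $C$ and is $C$-Lipschitz on this ball.

Finally, put $\gamma_t=t/(r-1)$. For $t\le N$,
$$(1+\gamma_{t+1})\beta_t=\gamma_t,\qquad \tau_t\le1+\gamma_{t+1}\le2\tau_t. \tag{9}$$

### A.2 Proof of Lemma 1

Write $Q=Q^l$. This is a homogeneous quadratic map with $\|Q(y)\|_*\le|y|^2$. The layers $V^l$ of $J(w)^*\Gamma$ satisfy $(W^{l+1})^\top V^{l+1}=V^l(W^l)^\top$, so $\partial Q(w)J(w)^*\Gamma=0$ for every $\Gamma$. Therefore
$$Q(v_{t+1})=Q(w_t)+Q(u_{t+1}-\beta_tu_t).$$
Set $v_{-1}=v_0$. Expanding $Q(w_t)$ and $Q(v_{t-1})$ about $v_t$ gives
$$Q(v_{t+1})-Q(v_t)=\beta_t\big(Q(v_t)-Q(v_{t-1})\big)+(\beta_t+\beta_t^2)Q(u_t)+Q(u_{t+1}-\beta_tu_t).$$
Hence $x_t=\|Q(v_t)-Q(v_{t-1})\|_*$ obeys $x_{t+1}\le\beta_tx_t+3(|u_t|+|u_{t+1}|)^2$. Lemma 7 gives $\sum_{t\le T}x_t\le\epsilon$. ∎

### A.3 Proof of Lemma 2

Let $a_j=\eta(1+\gamma_{j+1})$ and $s_t=\sum_{j<t}a_j$. By (9), $\eta\tau_j\le a_j\le2\eta\tau_j$, and
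$$s_t\ge\eta t\tau_t/2\ge\eta t^2/(2r).$$
We prove by induction on $t\le T$ that
$$\|v_t\|_{\rm op}\le M,\qquad\mathcal E_t\le\mathcal E_0,\qquad s_t\mathcal E_t\le A,\qquad[u]_t\le\delta. \tag{10}$$
This is clear for $t=0$. Let $t\ge1$, and assume it at all earlier times.

**Step 1: the trajectory is slow.** For $j<t$ we have $2\eta\tau_j^2\mathcal E_j\le\theta$. Indeed, the left side is at most $8\eta\mathcal E_0$ if $j\le r$, and at most $4A\tau_j/j\le8A/r$ if $j>r$. So Lemma 10 applies at every $j<t$. In particular $\mathcal E_t\le\mathcal E_{t-1}$, and so $\tau_t^2|u_t|^2\le4\theta$.

Summation by parts, with $\tau_j^2-\tau_{j-1}^2\le2\tau_j/r$, gives
$$\sum_{j<t}\tau_j|u_j|^2\le4\eta\sum_{j<t}\tau_j^2(\mathcal E_j-\mathcal E_{j+1})\le4\eta\mathcal E_0+\frac{16A}r\sum_{1\le j<t}\frac1j\le2\theta .$$
Thus $[u]_t\le\delta$. Since $\|Q^l(w_0)\|\le9$, Lemma 1 gives $\|Q^l(w_j)\|\le9+C\delta$ for $j<t$. These points are therefore balanced.

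**Step 2: the weights are moderate half of the time.** Let $z_j=v_j+\gamma_ju_j$. By (9), for $j<t$,
$$z_{j+1}=z_j-a_j\nabla\ell(w_j),\qquad|z_j-w_j|\le2\delta\le1. \tag{11}$$
Let $\Delta_j$ be the first layer of $z_j-w_0$, and put $\Phi_j=\operatorname{tr}(\Delta_j\Sigma^{-1}\Delta_j^\top)$. Write $V_j$ for the product of the last $L-1$ layers of $w_j$, and set
$$P_j=P(w_j),\qquad x_j=\|w_j\|_{\rm op},\qquad b_j=4\sqrt k\,x_j^{L-1}.$$
Since $\Delta_{j+1}=\Delta_j-a_jV_j^\top(P_j-W^*)\Sigma$,
$$\Phi_{j+1}-\Phi_j=-2a_j\langle V_j\Delta_j,P_j-W^*\rangle+a_j^2|V_j^\top(P_j-W^*)X|^2 .$$
The last term is at most $a_j\cdot8\eta\tau_j\mathcal E_jx_j^{2L-2}\le a_jb_j^2/2$.

The matrix $\Delta_j$ differs from the first layer of $w_j$ by at most $4$ in spectral norm. As $V_j$ has $k$ rows, $|V_j\Delta_j-P_j|\le b_j$. Hence
$$2\langle V_j\Delta_j,P_j-W^*\rangle\ge2|P_j|^2-2(R+b_j)|P_j|-2Rb_j\ge|P_j|^2-\tfrac32(R+b_j)^2 .$$
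Lemma 8 now gives $\Phi_{j+1}-\Phi_j\le-a_j\psi(x_j)$. Since $\Phi_0=0\le\Phi_t$, we obtain $\sum_{j<t}a_j\psi(x_j)\le0$. By the choice of $M_0$, the indices with $x_j\le M_0$ carry at least half of the total weight $s_t$. So the $1$-Lipschitz cutoff $\chi(w)=\min\{1,(M_0+1-\|w\|_{\rm op})_+\}$ satisfies
$$\sum_{j<t}a_j\chi(w_j)\ge s_t/2. \tag{12}$$

**Step 3: the weights are bounded.** Let $t_0$ be the largest index with $s_{t_0}\le s_t/4$, and let $\mathcal I=\{t_0,\dots,t-1\}$. If $t_0\ge1$, then $s_t<4s_{t_0+1}\le12s_{t_0}$. If $t_0=0$, then $s_t<8\eta$. In both cases $s_t\mathcal E_{t_0}\le12A$. By Cauchy–Schwarz and Lemma 10,
$$\Lambda:=\sum_{j\in\mathcal I}|u_{j+1}|\le1+\Big(\sum_{\mathcal I}\eta\tau_j\Big)^{1/2}\Big(\sum_{\mathcal I}\frac{|u_j|^2}{\eta\tau_j}\Big)^{1/2}\le1+2\sqrt{s_t\mathcal E_{t_0}}\le8\sqrt A .$$
By (12), $\sum_{\mathcal I}a_j\chi(w_j)\ge s_t/4$. So some $j\in\mathcal I$ has $\chi(w_j)>0$, and hence $\|v_j\|_{\rm op}\le M_0+2$. It follows that $\|v_t\|_{\rm op}\le M_0+2+\Lambda\le M$.

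**Step 4: the energy decays.** For $j<t$ put $Z_j=\chi(w_j)Z(w_j)$. If $\chi(w_j)>0$, then $\|v_j\|_{\rm op}\le M_0+2$. So (7) and (8) give $|Z_j|\le D$. For $j\ge1$, both $w_j$ and $w_{j-1}$ lie within $2\delta$ of $v_j$, and so
$$|Z_j-Z_{j-1}|\le C(|u_j|+|u_{j-1}|).$$
By (11), $a_j\nabla\ell(w_j)=-u_{j+1}+\gamma_ju_j-\gamma_{j+1}u_{j+1}$. Pair this with $Z_j$, use (7), and sum by parts:
$$2\sum_{\mathcal I}a_j\chi(w_j)\ell(w_j)=-\sum_{\mathcal I}\langle u_{j+1},Z_j\rangle+\gamma_{t_0}\langle u_{t_0},Z_{t_0}\rangle-\gamma_t\langle u_t,Z_{t-1}\rangle+\sum_{t_0<j<t}\gamma_j\langle u_j,Z_j-Z_{j-1}\rangle .$$
Since $\gamma_j\le2\tau_j$ and $[u]_t\le\delta$, the right side is at most $D\Lambda+C\delta$. Lemma 10 gives $\mathcal E_t\le\mathcal E_j\le2\ell(w_j)+|u_j|^2/\eta$ for $j<t$. Therefore
$$\frac{s_t\mathcal E_t}4\le\sum_{\mathcal I}a_j\chi(w_j)\mathcal E_j\le D\Lambda+C\delta\le9D\sqrt A=\frac A4 .$$
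This completes the induction for (10).

**Step 5: the signal is slow.** We may assume $T\ge1$. By (8), $\sigma\ge\nu(M)/2$ at $v_0,\dots,v_T$ and at $w_0,\dots,w_{T-1}$. Let $e_t=u_t-J(v_t)^*\Gamma_t$. Then
$$|\Gamma_t|\le C(|u_t|+|e_t|),\qquad|\Gamma_{t+1}-\beta_t\Gamma_t|\le C(|u_t|+|u_{t+1}|).$$
By (3),
$$e_{t+1}=\beta_te_t+\beta_t\big(J(v_t)-J(w_t)\big)^*\Gamma_t+\big(J(w_t)-J(v_{t+1})\big)^*\Gamma_{t+1}.$$
Thus $|e_{t+1}|\le\beta_t|e_t|+C(|e_t|+|u_t|+|u_{t+1}|)^2$. Lemma 7 gives $[e]_T\le\delta$, and so $[\Gamma]_T\le C\delta\le\rho/2$. ∎

### A.4 Proof of Lemma 3

Write $\tau=\tau_N$, an integer in $[\sqrt\kappa,3\sqrt\kappa]$, and put $h=K\tau$. Lemma 2 gives $\mathcal E_N\le2A/(\eta r\kappa)$. So by (6),
$$\tau\sqrt{2\eta\mathcal E_N}\le6\sqrt{A/r}\le\delta/(2K). \tag{13}$$
Suppose that both claims hold at times $N,\dots,t$. Then Lemma 10 applies at these times, and $w_N,\dots,w_t$ lie in the ball (8) about $v_N$.

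If $h$ does not divide $t+1-N$, the energy bound at $t+1$ follows from monotonicity. Otherwise let $t_0=t+1-h$, $\mathcal I=\{t_0,\dots,t\}$ and $Z_j=Z(w_j)$. By (1) and (7),
$$2\eta\ell(w_j)=\langle u_j-u_{j+1},Z_j\rangle-\tau^{-1}\langle u_j,Z_j\rangle .$$
On this window we have
$$|Z_j|\le C\tau\sqrt{\mathcal E_{t_0}},\qquad |u_j|,|u_{j+1}|\le\sqrt{2\eta\mathcal E_{t_0}},\qquad\sum_{\mathcal I}|u_j|^2\le4\eta\tau\mathcal E_{t_0}.$$
Summing the first term by parts, and using that $Z$ is $C$-Lipschitz, bounds its total by $C\tau\mathcal E_{t_0}$. By Cauchy–Schwarz, the second term contributes at most $C\sqrt{h\tau}\,\mathcal E_{t_0}$. Hence
$$\eta h\,\mathcal E_{t+1}\le\sum_{\mathcal I}\big(2\eta\ell(w_j)+|u_j|^2\big)\le C\sqrt{h\tau}\,\mathcal E_{t_0}.$$
For $K\ge(4C/\eta)^2$ this gives $\mathcal E_{t+1}\le\mathcal E_{t_0}/4$, as required.

Finally, the energy bounds and (13) give
$$|v_{t+1}-v_N|\le\sum_{j=N+1}^{t+1}|u_j|\le2h\sqrt{2\eta\mathcal E_N}\le\delta .\qquad∎$$

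### A.5 Proof of Lemma 4

Let $H(w,\Gamma)$ be the Hessian of $w\mapsto\langle\Gamma,P(w)\rangle$. Since $P$ is linear in each layer, the diagonal blocks vanish, and so $\operatorname{tr}H=0$. For $i<j$, the block from layer $i$ to layer $j$ is
$$V\mapsto(W^{L:j+1})^\top\big[\Gamma(W^{i-1:1})^\top V^\top\big](W^{j-1:i+1})^\top .$$
The bracket lies in $\mathbb R^{k\times m}$, so $H$ has rank at most $L^2km$. Introduce the submultiplicative norm $\|B\|_\diamond=\max\{\|B\|,\|B\|_*/m\}$. For $w,\tilde w\in\mathcal K$, the rank bound gives
$$\|H(w,\Gamma)\|_\diamond\le C|\Gamma|,\qquad\|H(w,\Gamma)-H(\tilde w,\Gamma)\|_\diamond\le C|\Gamma|\,|w-\tilde w|. \tag{14}$$

Take $w_0,w_0'\in\mathcal S$, possibly equal, and mark the second trajectory with primes. Let $\bar H(v_t,\cdot)$ be the average of $H$ over the segment from $v_t$ to $v_t'$, and define $\bar H(w_t,\cdot)$ likewise. These segments lie in $\mathcal K$. Set $B_0=0$ and
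$$S_t=\bar H(w_t,\Gamma_{t+1}-\beta_t\Gamma_t),\qquad F_t=\beta_tB_t+S_t(I+\beta_tB_t),\qquad B_{t+1}=F_t(I+F_t)^{-1}.$$
As long as the inverses exist, (3) gives by induction
$$u_t'-u_t=B_t(v_t'-v_t),\qquad v_{t+1}'-v_{t+1}=(I+F_t)(v_t'-v_t). \tag{15}$$

We show that $B_t$ stays close to the traceless operator $\bar H(v_t,\Gamma_t)$. Put
$$x_t=\|B_t-\bar H(v_t,\Gamma_t)\|_\diamond,\qquad b_t=|\Gamma_t|+|u_t|+|u_t'|,\qquad y_t=x_t+b_t+b_{t+1}.$$
Then $[b]_T\le3\rho$. Suppose that $x_t\le3\rho$. By (14), the $\diamond$-norms of $B_t$, $S_t$ and $F_t$ are at most $Cy_t\le1/2$, so $B_{t+1}$ is defined. With errors measured in $\|\cdot\|_\diamond$,
$$B_{t+1}=F_t+O(Cy_t^2)=\beta_tB_t+S_t+O(Cy_t^2).$$
Corresponding points of the segments at $v_t$, $w_t$ and $v_{t+1}$ are within $b_t+b_{t+1}$ of each other. So (14) also gives
$$S_t=\bar H(v_{t+1},\Gamma_{t+1})-\beta_t\bar H(v_t,\Gamma_t)+O(Cy_t^2).$$
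Hence $x_{t+1}\le\beta_tx_t+Cy_t^2$. By Lemma 7, the construction continues up to time $T$, with $\sum x_t\le3\rho$ and $\sum y_t^2\le81\rho^2$.

Every $I+F_t$ is invertible, so (15) proves injectivity. When $w_0'=w_0$, the same recursion describes the linearization of (3), and $\partial\Psi=(I+F_{T-1})\cdots(I+F_0)$. Since $\bar H$ is traceless,
$$|\operatorname{tr}F_t|\le m(x_{t+1}+Cy_t^2).$$
Since $\|F_t\|\le1/2$, the power series of the logarithm gives
$$|\log\det(I+F_t)-\operatorname{tr}F_t|\le\|F_t\|_*\|F_t\|\le Cmy_t^2 .$$
Summing over $t$, we get $\log\det\partial\Psi\ge-m(3\rho+C\rho^2)\ge-m$. ∎

### A.6 Proof of Lemma 5

We may assume $m\ge\max(d,2k)$. An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$ [26]. So $\|w_0\|_{\rm op}\le3$ except with probability $Le^{-m/2}$.

**A fixed signal.** In the setting of Lemma 4, let
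$$\mathcal A(T,\Gamma)=\{w_0\in\mathcal S:\ \sigma(v_T)\le2\nu(\|v_T\|_{\rm op})\}.$$
By Lemma 1, $\Psi$ maps this set into the set $\mathcal B$ of Lemma 9.

Let $W^1,\dots,W^L$ be the layers of $v_T$. Since $\operatorname{tr}Q^l=|W^{l+1}|^2-|W^l|^2$, Lemma 1 shows that the increments $|W^l|^2-|W_0^l|^2$ of adjacent layers differ by at most $\rho\le L^{-2}$. Hence
$$|v_T|^2-|w_0|^2\le L|W^L|^2+1 .$$
The initial density $\phi(w)\propto e^{-m|w|^2/2}$ therefore satisfies $\phi(w_0)\le e^{m/2}e^{mL|W^L|^2/2}\phi(v_T)$. Changing variables by Lemma 4 and applying Lemma 9, we obtain
$$\mathbb P\big(\mathcal A(T,\Gamma)\big)\le e^{3m/2}\int_{\mathcal B}e^{mL|W^L|^2/2}\phi(w)\,dw\le e^{-m}. \tag{16}$$

**All signals.** Fix a $\xi$-net of the unit ball of $\mathbb R^{k\times d}$ with at most $(3/\xi)^{kd}$ points, where $\xi$ is chosen below. Suppose that $\|w_0\|_{\rm op}\le3$ and that, for some admissible data set, $v_T$ is the first irregular iterate, with $T\le N$. Lemma 2 gives
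$$\max_{t\le T}\|v_t\|_{\rm op}\le M,\qquad[u]_T\le\delta,\qquad[\Gamma]_T\le\rho/2 .$$
Round $\Gamma_1,\dots,\Gamma_T$ to the net, obtaining a signal $\Gamma'$. Let $(v_t',u_t')$ be the trajectory that $\Gamma'$ drives from the same $w_0$, and put $h_t=|v_t-v_t'|+|u_t-u_t'|$. While $h_t\le1$, (3) gives
$$|u_{t+1}-u_{t+1}'|\le(1+C\rho)h_t+C\xi\le2h_t+C\xi .$$
Hence $h_{t+1}\le5h_t+C\xi$. With this value of $C$, take $\xi=\delta/(CN5^N)$. Then $h_t\le\delta/N$ for all $t\le T$.

As $\tau_N\le N$, it follows that $[u']_T\le2\delta\le\rho$ and $[\Gamma']_T\le\rho/2+\delta\le\rho$. Also $\|v_t'\|_{\rm op}\le M+1$. Since $v_T$ is irregular and $\sigma$ and $\nu$ are Lipschitz,
$$\sigma(v_T')\le\nu(\|v_T'\|_{\rm op})+C\delta\le2\nu(\|v_T'\|_{\rm op}).$$
Thus $w_0\in\mathcal A(T,\Gamma')$.

The possible pairs $(T,\Gamma')$ form a fixed family that does not depend on $w_0$ or on the data. Its size is at most
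$$(N+1)(3/\xi)^{kdN}\le\exp(CdN^2/\delta).$$
For large $C_2$, the assumption on $m$ makes this at most $e^{m/2}$. A union bound with (16) finishes the proof. ∎

### A.7 Proof of Theorem 1

On the event of Lemma 5, Lemmas 2 and 3 apply. Their proofs verify the hypotheses of Lemma 10 at every time, so $\ell(w_t)\le2\mathcal E_t$. Since $\mathcal E_0=\ell(w_0)$ and $\tau_N\le3\sqrt\kappa$, we obtain (4) after enlarging $C_2$.

The velocities decay geometrically, so the iterates converge to some $w_\infty$ with $P(w_\infty)=W^*$. By Lemmas 1 and 3, $\|Q^l(w_\infty)\|\le9+C\delta\le10$. Lemma 8 then gives (5). ∎

### A.8 Proof of Proposition 1

Let $K_0\ge1$ bound $\|J\|$ and $\|\nabla^2\ell\|$ on $\{\|w\|_{\rm op}\le5\}$, and let $\eta'\le1/K_0$ be the step size. The hypotheses give $\ell(w_0)\le1/\kappa$.

While $|w_j-w_0|\le1/4$ and $\ell(w_j)\le\ell(w_0)$, the next step has length at most $\sqrt2$. It therefore stays in this set and lowers $\ell$ by at least $\eta'|\nabla\ell(w_j)|^2/2$. By induction and Cauchy–Schwarz, for $t\le\kappa/(32K_0)$,
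$$|w_t-w_0|\le\sqrt{2t\eta'\ell(w_0)}\le1/(4K_0).$$
Hence $|P(w_t)|\le1/2$, and $\ell(w_t)\ge1/(8\kappa)\ge\ell(w_0)/8$. ∎

## Appendix B. Deep linear ResNet

### B.1 Proof of Lemma 6

Let $W^l$ be the layers of $v_T$. By Lemma 1,
$$W^l(W^l)^\top-W_0^l(W_0^l)^\top\succeq(W^{l+1})^\top W^{l+1}-(W_0^{l+1})^\top W_0^{l+1}-\delta I .$$
We claim that the left side is $\succeq-(L-l)\delta I$. For $l=L-1$ this holds because $W_0^L=0$. If it holds for some $l\ge2$, then $W^l$ is square and $W_0^l=I$, so also $(W^l)^\top W^l-I\succeq-(L-l)\delta I$. The claim for $l-1$ follows.

As $\delta\le1/(8L)$, the middle layers have smallest singular value at least $\sqrt{7/8}$. By Weyl's inequality, the $d$-th singular value of $W^1$ is at least $\sqrt{1/8}$. The last layer of $J^*\Gamma$ is $\Gamma(W^{L-1:1})^\top$, so $\sigma(v_T)\ge3^{-L}\ge c_0$. ∎

### B.2 Proof of Theorem 2

We have $\|w_0\|_{\rm op}\le2$. If $T\le N$ and all iterates before $v_T$ are regular, then Lemma 2 gives $[u]_T\le\delta$, and Lemma 6 shows that $v_T$ is regular. So $v_0,\dots,v_N$ are regular, and Appendix A.7 applies. ∎

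## Appendix C. Supporting lemmas

**Lemma 7.** *Let $T\le N$, $c>0$, $b_t\ge0$ and $[b]_T\le\epsilon\le1/(18c)$. Let $x_0=0$. Suppose that*
$$0\le x_{t+1}\le\beta_tx_t+c(x_t+b_t+b_{t+1})^2$$
*for each $t<T$ such that $x_0,\dots,x_t\le\epsilon$. Then $\tau_tx_t\le\epsilon$ for $t\le T$, and $\sum_{t\le T}x_t\le\epsilon$. In particular $[x]_T\le\epsilon$.*

*Proof.* If $x_j\le\epsilon/\tau_j$ for $j\le t$, then
$$x_{t+1}\le\Big(1-\frac1{\tau_t}\Big)\frac\epsilon{\tau_t}+\frac{9c\epsilon^2}{\tau_t^2}\le\frac\epsilon{\tau_t}\Big(1-\frac1{2\tau_t}\Big)\le\frac\epsilon{\tau_{t+1}},$$
because $\tau_{t+1}=\tau_t+1/r$. This proves the first claim. By (9),
$$(1+\gamma_{t+1})x_{t+1}\le\gamma_tx_t+6c\,\tau_t(x_t^2+b_t^2+b_{t+1}^2).$$
Summing over $t<T$ shows that $S=\sum_{t\le T}x_t$ satisfies $S\le6c(\epsilon S+2\epsilon^2)\le(S+2\epsilon)/3$. ∎

**Lemma 8.** *If $w$ is balanced, then $\|P(w)\|^2\ge(\|w\|_{\rm op}^2-20L)_+^L$, and $\|W^l\|^2\ge\|P(w)\|^{2/L}-10L$ for all $l$.*

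*Proof.* The squared norms of adjacent layers differ by at most $10$. Hence $\|W^l\|^2\ge\|w\|_{\rm op}^2-10L$, which gives the second claim.

For the first, assume $\|w\|_{\rm op}^2>20L$. Let $x_0$ be a top right singular vector of $W^1$, and let $x_l=W^lx_{l-1}$. By balancedness and Cauchy–Schwarz,
$$|x_{l+1}|^2\ge|(W^l)^\top x_l|^2-10|x_l|^2\ge\Big(\frac{|x_l|^2}{|x_{l-1}|^2}-10\Big)|x_l|^2 .$$
So every ratio $|x_l|^2/|x_{l-1}|^2$ is at least $\|W^1\|^2-10L\ge\|w\|_{\rm op}^2-20L$. Multiplying the ratios proves the claim. ∎

**Lemma 9.** *There is $c_0=c_0(L,k)\in(0,3^{-L}]$ with the following property. Let $m\ge\max(d,2k)$, and let $\mathcal B$ be the set of balanced $w$ with $\sigma(w)\le2\nu(\|w\|_{\rm op})$. If $w$ has independent $\mathcal N(0,1/m)$ entries, then*
$$\mathbb E\big[e^{mL|W^L|^2/2}\,\mathbf 1_{\mathcal B}\big]\le e^{-3m}.$$

*Proof.* Set $O_{L+1}=I_k$. Going down from $l=L$, define
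$$U_l=(W^l)^\top O_{l+1}\quad(l\ge1),\qquad O_l=U_l(U_l^\top U_l)^{-1/2}\quad(l\ge2).$$
Each $O_{l+1}$ has orthonormal columns and depends only on the layers above $l$. So $U_L,\dots,U_2\in\mathbb R^{m\times k}$ and $U_1\in\mathbb R^{d\times k}$ are independent, with independent $\mathcal N(0,1/m)$ entries. Moreover $(W^{L:2})^\top=O_2(U_2^\top U_2)^{1/2}\cdots(U_L^\top U_L)^{1/2}$. Looking at the first layer of $J^*\Gamma$, we get
$$\sigma(w)\ge\prod_{l=2}^L\sigma_{\min}(U_l).$$
If $w$ is balanced, then for $l<L$,
$$|U_l|^2\ge|W^{l+1}O_{l+1}|^2-10k\ge|U_{l+1}^\top O_{l+1}|^2-10k=|U_{l+1}|^2-10k .$$
Therefore $L|W^L|^2\le\sum_l|U_l|^2+5kL^2$. This lets the exponential weight cancel against the Gaussian density of the $U_l$.

Fix an integer $x\ge1$, and consider the part of $\mathcal B$ where $x-1\le\|w\|_{\rm op}<x$. There $|U_l|^2\le kx^2$ for all $l$, and some $l\ge2$ has
$$\sigma_{\min}(U_l)\le\vartheta:=(2c_0x^{-4kL^2})^{1/(L-1)} .$$
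Let $\pi_x$ be the joint density of the $U_l$ when their entries have variance $x^2/m$. There are at most $kLm$ entries. So, where all $|U_l|^2\le kx^2$,
$$e^{m\sum_l|U_l|^2/2}\,\pi_1\le x^{kLm}e^{kLm/2}\,\pi_x .$$

Next we bound the probability of a small singular value under $\pi_x$. By scaling, it is at most that under $\pi_1$. If $\sigma_{\min}(U_l)\le\vartheta$, then some column lies within $\sqrt k\,\vartheta$ of the span of the others. Under $\pi_1$, this squared distance has law $\chi^2_{m'}/m$, where $m'=m-k+1\ge m/2$. Take $c_0$ so small that $2ek\vartheta^2\le1$. The Chernoff bound $\mathbb P(\chi_{m'}^2\le m'y)\le(ey)^{m'/2}$, valid for $y\le1$, then gives
$$\mathbb P\big(\sigma_{\min}(U_l)\le\vartheta\big)\le k(2ek\vartheta^2)^{m/4}.$$
This part of $\mathcal B$ thus contributes at most
$$e^{3kL^2m}x^{kLm}\,Lk\,(2ek\vartheta^2)^{m/4}\le Lk\Big(e^{3kL^2}(2ek)^{1/4}(2c_0)^{1/(2L-2)}\Big)^mx^{-m}.$$
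Since $\sum_{x\ge1}x^{-m}\le2$, the total is at most $e^{-3m}$ for a small $c_0$ depending only on $L$ and $k$. ∎

**Lemma 10.** *Suppose that NAG on admissible data has $\|v_t\|_{\rm op}\le M+1$ and $2\eta\tau_t^2\mathcal E_t\le1$. Then $w_t,v_{t+1}\in\mathcal K$, and*
$$\ell(w_t)\le2\mathcal E_t,\qquad\mathcal E_t\le2\ell(w_t)+\frac{|u_t|^2}\eta,\qquad\mathcal E_{t+1}\le\mathcal E_t-\frac{|u_t|^2}{4\eta\tau_t}.$$

*Proof.* We have $|u_t|\le1$, so $\|w_t\|_{\rm op}\le M+2$. Since $\sqrt\ell$ is Lipschitz on $\mathcal K$, each of $\ell(v_t)$ and $\ell(w_t)$ is at most twice the other plus $C|u_t|^2$. For small $\eta$ this gives the first two inequalities.

Write $G=G(w_t)$ and $g=\nabla\ell(w_t)$. Then $\eta\tau_t|G|\le2\eta\tau_t\sqrt{\mathcal E_t}\le\sqrt{2\eta}$. Hence $\eta|g|\le1$ and $v_{t+1}\in\mathcal K$. Smoothness of $\ell$ gives
$$\ell(v_{t+1})\le\ell(w_t)-\tfrac\eta2|g|^2 .$$
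Convexity of the loss in $P$, followed by Taylor expansion of $P$, gives
$$\ell(w_t)\le\ell(v_t)+\langle G,P(w_t)-P(v_t)\rangle\le\ell(v_t)+\beta_t\langle g,u_t\rangle+C|G||u_t|^2 .$$
The update (1) gives
$$\frac{|u_{t+1}|^2}{2\eta}=\frac{\beta_t^2|u_t|^2}{2\eta}-\beta_t\langle g,u_t\rangle+\frac\eta2|g|^2 .$$
Adding the three relations and using $1-\beta_t^2\ge1/\tau_t$, we obtain
$$\mathcal E_{t+1}\le\mathcal E_t-\Big(\frac12-C\sqrt{2\eta}\Big)\frac{|u_t|^2}{\eta\tau_t}.$$
For small $\eta$, this is the last inequality. ∎
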